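# Two thresholds govern the value of feedback for large-capacity planning in deep decision trees with rare top rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that sends out its samples in batches has two scarce resources: samples and rounds of feedback. We determine how they trade off in a tree with $d$ levels, a fixed number $b$ of actions per node, and bounded i.i.d. rewards of mean zero. The planner has $Nd$ samples and about $\rho d/\log_bN$ rounds, where $N\to\infty$ and $d\gg\log^3N$. Suppose that the largest reward has probability below $1/b$. For $0<\rho<1$, the best policy loses a constant fraction of the available reward, which we compute. For $\rho>1$, its regret is asymptotic to $\kappa\,\mathcal E(\rho)\,d/\log^2N$. Here $\kappa$ is explicit, and $\mathcal E$ is a universal function given by a ground state problem with a Coulomb potential. This matches the regret of fully sequential search exactly when $\rho\ge 2.4376\ldots$. For every $\rho>1$ the optimum is approached by a simple rule, which gives the $j$-th best candidate a number of samples roughly proportional to $1/j$. Between the two thresholds, all asymptotically optimal policies share one continuous distribution of lookahead depths.

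## Introduction

A laboratory that is developing a long sequence of reactions can run many tests at once, but it has to wait for the results before designing the next batch. If it tests only the next reaction, it needs a batch for every step. If it tests far ahead, most tests concern routes that will be abandoned. How many batches does it need, and how far ahead should each one look?

Moreno-Bote and Mastrogiuseppe [1] formulated this breadth-depth dilemma for trees with random rewards and studied the case of a single batch. Within a family of regular allocations, they found that it is usually best to consider two actions per node and go as deep as capacity permits. They left open the problem with a sequence of batches, conjecturing that deep sampling would remain nearly optimal with some shift towards breadth.

Search with unlimited feedback has a longer history [2, 3]. Beam search, which keeps the best $N$ nodes of each level, loses about $\pi^2\kappa/\log^2N$ per level relative to the best path, with $\kappa$ as defined below. This law was predicted by Brunet and Derrida [4] and proved for binary trees by Bérard and Gouéré [5], using work of Pemantle [6] and of Gantert, Hu and Shi [7]. For Bernoulli rewards of mean below $1/2$, Pemantle also showed that no algorithm improves on this order. These works place no limit on rounds, and beam search uses one for every level. Limits on rounds have been studied for bandits [8], for local search [9], and for tracing a hidden path in a tree, where $N$ parallel queries advance about $\log_bN$ levels [10]. To our knowledge, the tradeoff between rounds, samples and reward in a random tree has not been determined.

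In this paper we determine it for deep trees at large capacity, optimizing over all policies. We first find the leading order of the value for every bounded reward law, which gives a precise answer to the conjecture of [1] in this regime. Our main result concerns environments where the top reward has probability below $1/b$. There we find the exact asymptotic regret when the number of rounds is any multiple $\rho>1$ of $d/\log_bN$. The Brunet–Derrida constant $\pi^2$ is the flat part of a universal curve, and this part is reached with a vanishing fraction of the rounds that beam search uses. We also give a policy that traces the curve, and show that no policy with a single lookahead depth can reach it.

## Results

### A model for planning with finite capacity and finitely many rounds

Consider a rooted tree of depth $d$ and branching factor $b\ge2$. Each node $s$ other than the root has a reward $X_s$. The rewards are independent copies of a bounded, non-constant variable $X$ with mean zero. We write $|s|$ for the depth of $s$, and $R(s)$ for the sum of the rewards on the path to $s$.

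Sampling a node reveals its reward. A *policy* with capacity $C$ and $r$ rounds samples a set of nodes in each round, with at most $C$ samples in total, and then chooses a leaf. Its choices may depend on earlier rounds and on private randomness. Any node may be sampled, whether or not its ancestors have been. The *value* of the policy is the expectation of $R$ at the chosen leaf, and $V(d,C,r)$ is the optimal value. The model of [1] is the case $r=1$, with $X=1$ with probability $p$ and $X=-p/(1-p)$ otherwise.

In general, let $p$ be the probability that $X$ equals its essential supremum $\bar x$. Put
$$\Lambda(\xi)=\log\mathbb E e^{\xi X},\qquad J(a)=\inf_{\xi>0}\frac{\Lambda(\xi)+a}{\xi},\qquad v=J(\log b).$$
The function $\xi\Lambda'(\xi)-\Lambda(\xi)$ increases from $0$ to $\log(1/p)$. Hence $J$ is continuous, increases strictly up to $a=\log(1/p)$, and equals $\bar x$ afterwards. The best path in the tree has expected reward $(v+o(1))d$ [11]. The *regret* of a policy is $vd$ minus its value.

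Throughout, $b$ and the law of $X$ are fixed, and all limits are taken in the regime
$$N:=\frac Cd\to\infty,\qquad \frac d{\log^3N}\to\infty,\qquad \frac{r\log_bN}{d}\to\rho\in(0,\infty].\tag{1}$$
A node is *opened* in the first round in which it or one of its descendants is sampled.

### More rounds make more breadth useful

**Theorem 1.** *In regime (1), $V/d\to J(\min\{\rho,1\}\log b)$. More generally, for $2\le b'\le b$, the best value among policies that open at most $b'$ children of any node is*
$$\big(J(\min\{\rho\log b,\ \log b'\})+o(1)\big)\,d .$$

Two actions per node therefore suffice to leading order if $b=2$, if $p\ge1/2$, or if $\rho\le\log_b2$. In every other case, this restriction loses a constant fraction of the optimal value.

### The optimal tradeoff between rounds and regret

We now assume $pb<1$. This covers the poor environments of [1] with $p<1/b$, and every bounded continuous reward law. By Theorem 1, the regret is $o(d)$ exactly when $\rho\ge1$. This is the first threshold.

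Let $\theta>0$ solve $\theta\Lambda'(\theta)-\Lambda(\theta)=\log b$, so that $v=\Lambda'(\theta)$, and put $\kappa=\theta\Lambda''(\theta)/2$. Let $\mathcal H$ be the set of $\psi\in H_0^1(0,1)$ with $\int_0^1\psi^2=1$. For $\rho>1$ define
$$\mathcal E(\rho)=\min\Big\{\int_0^1\psi'(y)^2\,dy\ :\ \psi\in\mathcal H,\ \int_0^1\frac{\psi(y)^2}{y}\,dy\le\rho\Big\},\tag{2}$$
and let
$$\rho_c=\int_0^1\frac{2\sin^2\pi y}{y}\,dy=2.4376\ldots$$

**Theorem 2.** *Suppose that $pb<1$. In regime (1) with $1<\rho\le\infty$,*
$$vd-V(d,C,r)=\big(\mathcal E(\rho)+o(1)\big)\frac{\kappa d}{\log^2N}.$$
*Moreover, $\mathcal E(\rho)=\pi^2$ for $\rho\ge\rho_c$, $\mathcal E(\rho)>\pi^2$ for $\rho<\rho_c$, and $\mathcal E(\rho)\to\infty$ as $\rho\downarrow1$.*

Thus about $\rho_c\,d/\log_bN$ rounds are necessary and sufficient to match, asymptotically, the regret achievable with unlimited feedback. This second threshold $\rho_c$ depends neither on $b$ nor on the reward law. The case $\rho=\infty$ recovers the sequential law of [4–7]. The new content is the case of finite $\rho$.

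The following heuristic explains (2), although the proof does not rely on it. Write the rank of a candidate as $N^{1-y}$. Along the path that is eventually chosen, $y$ moves like a Brownian motion confined to $(0,1)$. Forcing its occupation density to be $\psi^2$ has a cost proportional to $\int\psi'^2$. A typical candidate at position $y$ can receive only about $N^y$ samples, so it advances $y\log_bN$ levels per round. The number of rounds is then proportional to $\int\psi^2/y$.

The minimizer in (2) is a ground state in a repulsive Coulomb potential. For $m\ge0$, let
$$\lambda(m)=\min_{\psi\in\mathcal H}\int_0^1\Big(\psi'^2+\frac my\psi^2\Big)dy,$$
and let $\psi_m\ge0$ attain the minimum. We show in Lemma 1 that $\lambda'$ decreases continuously and strictly from $\rho_c$ to $1$, and that
$$\mathcal E(\lambda'(m))=\lambda(m)-m\lambda'(m).\tag{3}$$
For $\rho>1$, let $m_\rho$ be the solution of $\lambda'(m)=\min\{\rho,\rho_c\}$.

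### Sampling by rank attains the tradeoff

The *rank policy* has one parameter, a toll $q$ per level, which serves to compare nodes of different depths. Put
$$B=\lfloor N/\log^2N\rfloor,\qquad k_j=1+\lfloor\log_b(B/j)\rfloor\quad(1\le j\le B).$$
Initially the root is the only candidate. Each round has three steps.

1. Rank the candidates in decreasing order of $R(s)-q|s|$.
2. Below the candidate of rank $j$, sample all nodes in the next $k_j$ levels.
3. Among the bottom nodes of these subtrees, keep as candidates the $B$ with the largest $R(s)-q|s|$.

Ties are broken by a fixed order. The policy stops when some candidate has depth greater than $d-k_1$, or when $r$ rounds have been used. It then chooses any leaf below a deepest candidate.

For large $N$, a round costs at most $\sum_j2bB/j\le N$ samples. There are at most $d$ rounds, so capacity is respected.

**Theorem 3.** *Suppose that $pb<1$, and fix $m>0$. In regime (1) with $\rho>\lambda'(m)$, run the rank policy with toll $q=v-\kappa\lambda(m)/\log^2N$. Its number of rounds, divided by $d/\log_bN$, tends in probability to $\lambda'(m)$. Its regret is*
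$$\big(\mathcal E(\lambda'(m))+o(1)\big)\frac{\kappa d}{\log^2N}.$$

Lowering the toll favors candidates that have already gone deep. This saves rounds at the smallest possible cost in reward.

### Optimal policies must mix lookahead depths

Along any downward path, the rounds in which nodes are opened are nondecreasing. Cut the chosen path, without the root, into *segments*: maximal runs of nodes opened in the same round, with the nodes never opened forming one last segment. There are at most $r+1$ segments. If their lengths are $l_1,l_2,\ldots$, define the *depth spectrum*
$$\nu=\sum_i\frac{l_i}d\,\delta_{l_i/\log_bN}.\tag{4}$$
It records what fraction of the final plan was first explored at each lookahead depth.

**Theorem 4.** *Suppose that $pb<1$, and consider any sequence of policies in regime (1).*

*(a) If $1<\rho\le\rho_c$ and the regret is $(\mathcal E(\rho)+o(1))\kappa d/\log^2N$, then $\nu$ converges weakly, in probability, to $\psi_{m_\rho}(y)^2\,dy$ on $(0,1)$.*

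*(b) If $1<\rho<\infty$ and all segments except possibly the last have equal length, then the regret is at least*
$$\Big(\frac{\pi^2}{(1-1/\rho)^2}-o(1)\Big)\frac{\kappa d}{\log^2N}.$$
*The constant here is strictly larger than $\mathcal E(\rho)$.*

Part (b) applies to every policy that grows the sampled tree by complete subtrees of one fixed depth, however it selects the nodes to expand. At $\rho=\rho_c$, such a policy has asymptotically more than $2.8$ times the optimal regret. The optimal spectrum at that point is $2\sin^2(\pi y)\,dy$.

## Discussion

With one batch, it is natural to ask for the best balance between breadth and depth [1]. With many batches and rare top rewards, Theorem 4 shows that no single balance is optimal for $1<\rho<\infty$. The rank policy uses all of them in each round. It looks far ahead from a few leading candidates, which saves rounds, and takes short looks from many weaker ones, which preserves the benefit of a wide beam.

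Related ideas have been used elsewhere. Budgets inversely proportional to rank appear in best-arm identification [12] and optimistic planning [13], and game programs search promising lines more deeply [14]. Theorems 2 and 3 identify a problem in which a rule of this kind is optimal among all policies, including the constant in the regret. Since the rank policy uses at most $N$ samples per round, Theorem 2 also holds if this cap is imposed, as it would be on a machine with $N$ processors.

The results are asymptotic in $\log N$, and we give no rate of convergence. They concern trees of finite depth and fixed width with many samples per level, so they do not cover the infinite trees also considered in [1]. For $pb\ge1$, and at $\rho=1$, we have determined only the leading order of the value. The toll also requires knowledge of the reward law.

## Methods

Write $L=\log N$ and $\beta=\log b$, and assume that $N$ is large. The positive constants $K$ and $c$ may change from line to line. They may depend on $b$, the reward law and fixed auxiliary parameters, but not on $N$, $d$, $r$ or the policy. An event is *very likely* if its complement has probability $O(N^{-c})$.

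We use exponential tilting and truncated second moments, which are standard for branching random walks [15]. Weighting particles by an exponential times an eigenfunction is familiar from branching Brownian motion with absorption [16]. Crediting a sample to its ancestors is related to the accounting in [6].

### 1. Blocks

We allow a policy to output any node $u$ of depth at most $d$ that has no sampled strict descendant. Segments and $\nu$ are then defined from the path to $u$. For the analysis, add a round $r+1$ in which $u$ is sampled, and extend the tree to infinite depth.

Let $\mathcal T_t$ consist of the root and all nodes opened by round $t$. Let $\mathcal F_t$ be generated by the private randomness and the rewards in $\mathcal T_t$. The policy knows no more than $\mathcal F_t$, so $\mathcal T_{t+1}$ is $\mathcal F_t$-measurable. By induction, the rewards outside $\mathcal T_t$ are i.i.d. copies of $X$ given $\mathcal F_t$.

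Write $w^-$ for the parent of $w$, and let $\partial\mathcal T_t=\{w\notin\mathcal T_t:w^-\in\mathcal T_t\}$. The connected components of $\mathcal T_{t+1}\setminus\mathcal T_t$ are called *blocks*. A block $\mathcal A$ has a top node $w_{\mathcal A}\in\partial\mathcal T_t$ and contains some number $n_{\mathcal A}\ge1$ of the samples of round $t+1$. Each of its nodes lies on the path to one of these samples. Hence
$$\text{each level of }\mathcal A\text{ has at most }n_{\mathcal A}\text{ nodes},\qquad\sum_{\mathcal A}n_{\mathcal A}\le C+1,\tag{5}$$
where the sum runs over the blocks of all rounds. Every segment starts at the top of a block and stays in that block.

### 2. Proof of Theorem 1

Fix $\xi>0$ and $\eta\in(0,1)$. Suppose that the path from the top of a block to a node $s$ in it has $k$ nodes and total reward $\Sigma$. Put $Y_s=\xi\Sigma-(\Lambda(\xi)+\eta)k$. Conditioning before each round and using (5),
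$$\mathbb E\sum_se^{Y_s}\le(C+1)\sum_{k\ge1}e^{-\eta k}\le\frac{C+1}\eta .$$
Apply $Y_s\le h+e^{Y_s-h}$, with $h=\log(N/\eta^2)$, to the last node of each segment of the chosen path. Summing gives
$$\xi V\le(\Lambda(\xi)+\eta)d+(r+1)h+2\eta d.$$
Thus $\limsup V/d\le J(\rho\beta)$ when $\rho<\infty$.

Now suppose that at most $b'$ children of each node are opened in the first $r$ rounds. The event $s\in\mathcal T_r$ is determined without looking at $X_s$. By induction on $k$,
$$\mathbb E\sum_{s\in\mathcal T_r,\,|s|=k}e^{\xi R(s)}\le\big(b'e^{\Lambda(\xi)}\big)^k.$$
The part of the chosen path outside $\mathcal T_r$ has conditional mean zero. By Jensen's inequality, the value is therefore at most
$$\mathbb E\max_{s\in\mathcal T_r}R(s)\le\frac{d(\Lambda(\xi)+\log b')+\log2}{\xi}.$$
Together these estimates prove the upper bound.

For the lower bound we use the following case of Biggins' theorem [11]. In a branching random walk with a fixed number of children and bounded, possibly dependent, sibling displacements $Y_i$, the maximum in generation $n$, divided by $n$, tends almost surely to $\inf_{\xi>0}\xi^{-1}\log\mathbb E\sum_ie^{\xi Y_i}$.

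Choose integers $0<i<j$ with $a:=(i/j)\log b'<\rho\beta$. Consider the tree that branches into $b'$ children on the first $i$ of every $j$ levels, and has a single child on the others. With $j$ levels counted as one generation, its speed is $J(a)$ per level.

Let $k$ be the largest multiple of $j$ with $k\le L/a$. In each round, sample $k$ levels of this tree below the current node, and move to the best bottom node. Each level costs at most $N$ samples, and $\lfloor d/k\rfloor\le r$ for large $N$. By bounded convergence, each round gains $(J(a)+o(1))k$ in expectation. Letting $a\uparrow\min\{\rho\beta,\log b'\}$ completes the proof. ∎

### 3. The variational problem

A *potential* is a function $U(y)=m/y+g(y)$, where $m\ge0$ and $g$ is smooth and bounded on $[0,\infty)$. Put
$$\lambda[U]=\inf_{\psi\in\mathcal H}\int_0^1(\psi'^2+U\psi^2).$$
For $\psi\in H_0^1$, the Cauchy–Schwarz inequality gives
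$$\psi(y)^2\le y\int_0^1\psi'^2.\tag{6}$$
Weakly convergent sequences in $H_0^1$ converge uniformly. By (6) and dominated convergence, $\int U\psi^2$ converges along such sequences, while $\int\psi'^2$ is lower semicontinuous. Also, a sequence in $\mathcal H$ with bounded $\int\psi'^2$ has a weak limit point in $\mathcal H$. We refer to these facts as compactness. They show that $\lambda[U]$ is attained.

**Lemma 1.** *(a) The minimizer $\psi_m$ is unique up to sign. For every potential $Q$,*
$$\lambda[m/y+\zeta Q]=\lambda(m)+\zeta\int Q\psi_m^2+o(\zeta)$$
*as $\zeta\downarrow0$, and also as $\zeta\uparrow0$ if $m>0$.*

*(b) The derivative $\lambda'(m)=\int\psi_m^2/y$ decreases continuously and strictly from $\rho_c$ to $1$.*

*(c) Identity (3) and the last sentence of Theorem 2 hold.*

*Proof.* (a) A minimizer solves $-\psi''+m\psi/y=\lambda(m)\psi$ with $\psi(1)=0$, which determines it up to a scalar. Since $|\psi|$ is also a minimizer, we may take it nonnegative. By compactness and uniqueness, nonnegative minimizers $\psi^\zeta$ of the perturbed problem converge weakly to $\psi_m$. The expansion follows from
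$$\zeta\int Q(\psi^\zeta)^2\le\lambda[m/y+\zeta Q]-\lambda(m)\le\zeta\int Q\psi_m^2.$$

(b) Taking $Q=1/y$ gives the derivative. The function $\lambda$ is concave, so $\lambda'$ is continuous and nonincreasing. If $\lambda'$ took the same value at two points, one function would minimize both problems and solve both differential equations, which is impossible. At $m=0$ we have $\psi_0=\sqrt2\sin\pi y$. Finally, $\lambda(m)\ge m$, and test functions supported near $1$ give $\lambda(m)/m\to1$.

(c) Every $\psi$ feasible in (2) satisfies $\int\psi'^2\ge\lambda(m)-m\rho$. When $\rho=\lambda'(m)$, equality holds for $\psi_m$. This proves (3). The unconstrained minimum $\pi^2$ is attained only by $\pm\psi_0$, which is feasible exactly when $\rho\ge\rho_c$. If $\mathcal E$ stayed bounded as $\rho\downarrow1$, compactness would give $\psi\in\mathcal H$ with $\int\psi^2/y\le1$, which is impossible. ∎

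We also need strict sub- and supersolutions.

**Lemma 2.** *Let $Q$ be smooth on a compact interval $I$, and let $\lambda_0$ be the lowest Dirichlet eigenvalue of $-\partial^2+Q$ on $I$. For $\mu\ne\lambda_0$ there is a smooth $\phi$, positive inside $I$ and with simple zeros at its ends, such that $\phi''+(\mu-Q)\phi$ has strictly the sign of $\mu-\lambda_0$ on all of $I$.*

*Proof.* Let $\chi\ge0$ be the principal eigenfunction, and put $\phi=\chi+\zeta\chi^2$. Then
$$\phi''+(\mu-Q)\phi=(\mu-\lambda_0)\chi+2\zeta\chi'^2+\zeta\,O(\chi^2).$$
The functions $\chi$ and $\chi'$ have no common zero. It therefore suffices to take $\zeta$ small, with the sign of $\mu-\lambda_0$. ∎

### 4. Scores and the effect of one segment

From now on $pb<1$. Put
$$S(s)=\theta(R(s)-v|s|),\qquad\sigma^2=\theta^2\Lambda''(\theta),\qquad\gamma=\frac{\sigma^2}{2\beta L},\qquad D=\frac{\sigma^2d}{2L^2},\qquad x_k=\frac{k\beta}L.$$
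By (1), $D/L\to\infty$. Weighting the law of $Y=\theta(X-v)$ by $be^Y$ gives a bounded probability law with mean zero and variance $\sigma^2$. Let $W_k$ be the random walk with this step law. If $S_1,\ldots,S_k$ are the partial sums of $k$ independent copies of $Y$, then
$$\mathbb E\big[e^{S_k}F(S_1,\ldots,S_k)\big]=b^{-k}\,\mathbb EF(W_1,\ldots,W_k).\tag{7}$$

Given a potential $U=m/y+g$ and a number $\mu$, put $G(x)=x(\mu-U(x))$. Note that $|G(x)|\le K(x+m)$. If the path to an opened node $s$ has segments of lengths $l_i$, the last ending at $s$, define its *score*
$$Z(s)=S(s)+\gamma\sum_iG(x_{l_i}).$$
The score is fixed once $s$ is opened, and the root has score zero.

For the output node $u$, define
$$\ell=\frac{|u|}d,\qquad\Delta=-\frac{S(u)}D=\frac{v|u|-R(u)}{\kappa d/L^2},\qquad\hat\rho=\int\frac{\nu(dx)}x .$$
Thus $\hat\rho$ is the number of segments multiplied by $(\log_bN)/d$, and $\hat\rho\le\rho+o(1)$. Since $\gamma x_k=Dk/d$,
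$$\frac{Z(u)}D=-\Delta+\mu\ell-\int U\,d\nu.\tag{8}$$
We always have $|\Delta|\le KL^2$. The complement of a very likely event therefore contributes $o(1)$ to $\mathbb E\Delta$.

Let $\phi\in C_b^3(\mathbb R)$, meaning that $\phi$ and its first three derivatives are continuous and bounded. Put
$$\Phi_k(y)=e^{\gamma G(x_k)}\,\mathbb E\,\phi\Big(y+\frac{W_k+\gamma G(x_k)}L\Big).$$
By (7), adding a fresh segment of length $k$ to a score $z$ turns the weight $e^z\phi(1+z/L)$ into a variable with mean $b^{-k}e^z\Phi_k(1+z/L)$.

Uniformly over $y\in\mathbb R$ and $x=x_k\in(0,2]$,
$$\Phi_k(y)=\phi(y)+\gamma\big[x\phi''(y)+G(x)\phi(y)\big]+O\big((x+m)L^{-3/2}\big).\tag{9}$$
Indeed, $\mathbb EW_k=0$, $\mathbb EW_k^2/(2L^2)=\gamma x$, and $\mathbb E|W_k|^3/L^3\le KxL^{-3/2}$. The shift $\gamma G(x)/L$ and all terms of second order in $\gamma$ are $O((x+m)L^{-2})$. Taylor's formula now gives (9).

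### 5. An inequality satisfied by every policy

**Proposition 1.** *Let $U$ be a potential that is nonincreasing on $(0,2]$, and let $\eta>0$. For every policy, it is very likely that*
$$\Delta+\int U\,d\nu\ \ge\ \lambda[U]\,\ell-\eta.$$

*Proof.* Take $\mu=\lambda[U]-\eta/2$. By (8), it suffices to show that $Z(u)\le\eta D/2$ is very likely.

*A test function.* For small $\delta>0$, put $U_\delta(y)=U(y+\delta)$. By (6), for $\psi\in\mathcal H$,
$$0\le\int(U-U_\delta)\psi^2\le K\delta+m\int\psi'^2\cdot\int_0^1\frac{\delta\,dy}{y+\delta}.$$
Minimizers for $U_\delta$ have bounded $\int\psi'^2$, so $\lambda[U_\delta]\to\lambda[U]$. Fix $\delta\in(0,1)$ with $\lambda[U_\delta]>\mu$.

Apply Lemma 2 on $[0,1]$ with $Q=U_\delta$, add a small positive constant, and extend to the line. This gives $\phi\in C_b^3(\mathbb R)$ with $\inf\phi>0$ and, by continuity,
$$\phi''+(\mu-U_\delta)\phi<0\quad\text{on }[-\epsilon,1]$$
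for some $\epsilon\in(0,\delta/2)$.

Let $-\epsilon\le y\le1$ and $0<x\le y+\delta$. Since $U(x)\ge U_\delta(y)$, the bracket in (9) is at most $-cx$. It is also at most $Kx-m\inf\phi$. A convex combination of these two bounds shows that it is at most $-c(x+m)$. As $x_k\ge\beta/L$, we obtain
$$\Phi_k(y)\le\phi(y)-cL^{-2}\qquad(-\epsilon\le y\le1,\ \ 0<x_k\le y+\delta).\tag{10}$$

*The change caused by one block.* Fix $h>0$, put $f(z)=e^z\phi(1+z/L)$, and define
$$M_t=\frac1b\sum_{w\in\partial\mathcal T_t}f(Z(w^-)-h).$$
Then $M_0\le Ke^{-h}$. Condition on $\mathcal F_t$, and consider a block $\mathcal A$ of the next round, with top node $w$ and $n$ samples. Suppose that $z:=Z(w^-)-h\le0$, and put $y=1+z/L$.

Follow a uniformly random downward ray from $w$, and let $\tau\ge1$ be the number of its nodes in $\mathcal A$. By (5), $\mathbb P(\tau>k)\le nb^{-k}$. Therefore
$$\mathbb P(\tau\beta>\log n+a)\le be^{-a}\qquad(a\ge0).\tag{11}$$
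Since $0<\Phi_k\le Ke^{Kk/L^2}$ for all $k$, it follows that
$$\big(\mathbb E\Phi_\tau(y)^2\big)^{1/2}\le Kn^{1/L}.\tag{12}$$

In passing from $M_t$ to $M_{t+1}$, the term of $w$ is replaced by the terms of the nodes $w'\notin\mathcal A$ whose parent lies in $\mathcal A$. Suppose that $w'$ is $k$ levels below $w$. Then its parent ends a fresh segment of length $k$, so its term has mean $b^{-1}b^{-k}e^z\Phi_k(y)$. Also, the ray leaves $\mathcal A$ through $w'$ with probability $b^{-k}$, and in that case $\tau=k$. The expected change due to the block is therefore exactly
$$b^{-1}e^z\big(\mathbb E\Phi_\tau(y)-\phi(y)\big).\tag{13}$$

Suppose first that $n\le N^{y+\epsilon}$. Then $-\epsilon\le y\le1$. By (11), the event $x_\tau>y+\delta$ has probability at most $bN^{-\delta/2}$. By (12) and Cauchy–Schwarz, it contributes $O(N^{-\delta/4})$ to $\mathbb E\Phi_\tau(y)$. Outside this event (10) applies. Hence (13) is negative.

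Suppose instead that $n>N^{y+\epsilon}=e^zN^{1+\epsilon}$. Then
$$n^{1/L}=\big(nN^{-y-\epsilon}\big)^{1/L}e^{y+\epsilon}\le e^2\,nN^{-y-\epsilon},$$
and also $n^{1/L}\le n$. By (12), the change (13) is at most $Kn\min\{e^z,N^{-1-\epsilon}\}$.

In both cases, then, (13) is at most $Kn\,\omega(z)$, where
$$\omega(z)=\min\{e^z,N^{-1-\epsilon}\}\mathbf 1_{z\le0},\qquad\int_{\mathbb R}\omega\le KLN^{-1-\epsilon}.$$

*Stopping and averaging.* Stop at the first $t$ for which some $w\in\partial\mathcal T_t$ has $Z(w^-)>h$, or at $r+1$ if there is no such $t$. In the first case $M_t\ge\inf\phi/b$. That case occurs whenever $Z(u)>h$, because the children of $u$ lie in $\partial\mathcal T_{r+1}$. Every block opened up to the stopping time has $z\le0$. Summing the expected changes gives
$$\mathbb P(Z(u)>h)\le Ke^{-h}+K\,\mathbb E\sum_{\mathcal A}n_{\mathcal A}\,\omega\big(Z(w_{\mathcal A}^-)-h\big),$$
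where we have extended the sum to all blocks.

Neither the blocks nor the scores depend on $h$. Averaging over $h\in[\eta D/4,\eta D/2]$ and using (5), we get
$$\mathbb P\big(Z(u)>\eta D/2\big)\le Ke^{-\eta D/4}+\frac{K(C+1)LN^{-1-\epsilon}}D=O\big(N^{-1}+L^3N^{-\epsilon}\big).\qquad∎$$

### 6. The reverse inequality for the rank policy

**Proposition 2.** *Let $m>0$, $\mu>\lambda(m)$ and $\eta>0$. Run the rank policy with toll $q=v-\kappa\mu/L^2$, and let $u$ be a deepest candidate when it stops. It is very likely that*
$$\Delta+m\hat\rho\ \le\ \mu\ell+\eta.$$

*Proof.* Take $U=m/y$, so that $G(x)=\mu x-m$. By (8), it suffices to show that $Z(u)\ge-\eta D$ is very likely.

After round $t$, the candidates have disjoint, unsampled sets of descendants. Each candidate $s$ has exactly $t$ segments, so
$$Z(s)=\theta(R(s)-q|s|)-\gamma mt.$$
The policy therefore ranks the candidates by score.

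*A test function.* Compactly supported functions are dense in $H_0^1$. Hence there are $0<a<a'<1$ such that the lowest Dirichlet eigenvalue of $-\partial^2+m/y$ on $[a,a']$ is below $\mu$. Rescale and extend the function from Lemma 2 to obtain $\phi\in C_b^3(\mathbb R)$ with $\phi\le1$, positive exactly on $(a,a')$.

On $[a,a']$ we have $\phi''+(\mu-m/y)\phi>0$. This remains true when $m/y$ is replaced by $m/(y-\delta)$ for a small $\delta<a$, and hence when it is replaced by $m/x$ for any $x\ge y-\delta$. By (9),
$$\Phi_k(y)\ge\phi(y)+c/L\qquad(a\le y\le a',\ \ y-\delta\le x_k\le2).\tag{14}$$

Define
$$f_0(z)=e^z\phi(1+z/L)\,\mathbf 1\{\phi(1+z/L)\ge L^{-2}\},\qquad f(z)=\max_{z'\le z}f_0(z').$$
The function $f$ is nondecreasing, takes values in $[0,1]$, vanishes for $z\le-L$, and is positive at $0$. Its positive values are at least $L^{-2}N^{a-1}\ge1/B$.

Say that a set of nodes *supports* the level $h$ if $\sum_sf(Z(s)-h)\ge1$. Keeping only the best $B$ nodes preserves this property: either all $B$ kept terms are positive, and hence at least $1/B$, or all discarded terms are zero.

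*Claim.* If the candidates support $h$ before a round, then, conditionally on the past, they very likely support $h$ after it.

Let $s_1,\ldots,s_n$ be the shortest initial part of the ranking that supports $h$, and put $f_j=f(Z(s_j)-h)$ for $1\le j\le n$. These numbers are positive and nonincreasing, and their sum lies in $[1,2]$. In particular, $jf_j\le2$.

Choose $z_j\le Z(s_j)-h$ with $f_0(z_j)=f_j$, and put $y_j=1+z_j/L\in(a,a')$. Then
$$b^{k_j}\ge\frac Bj\ge\frac{Bf_j}2\ge\frac{N^{y_j}}{4L^4}.$$
Thus $y_j-\delta\le x_{k_j}\le2$, so the rank rule gives each of these candidates enough depth for (14).

Put $\epsilon=(1-a')/2$, and define
$$H_j=\sum_wf_0\big(z_j+Z(w)-Z(s_j)\big).$$
Here $w$ runs over those nodes $k_j$ levels below $s_j$ for which $S-S(s_j)\le\epsilon L$ along the whole path from $s_j$ to $w$. Since $f\ge f_0$ and $f$ is nondecreasing, the new candidates support $h$ whenever $\sum_jH_j\ge1$.

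The truncation in $f_0$ lowers $\phi$ by at most $L^{-2}$. By Hoeffding's inequality, $\mathbb P(\max_{i\le k_j}W_i>\epsilon L)\le e^{-cL}$. Hence (7) and (14) give
$$\mathbb EH_j\ge e^{z_j}\big(\Phi_{k_j}(y_j)-KL^{-2}\big)\ge f_j(1+c/L).$$

For the second moment, bound each term of $H_j$ by $Ke^{z_j}e^{S(w)-S(s_j)}$, and group pairs of terms by their last common ancestor $w'$. Below $w'$ the two paths are independent, and the exponential weights of any level have total mean one by (7). Therefore
$$\mathbb EH_j^2\le Ke^{2z_j}\sum_{w'}\mathbb E\Big[e^{2(S(w')-S(s_j))};\ S(w')-S(s_j)\le\epsilon L\Big]\le Ke^{2z_j}(k_j+1)N^\epsilon .$$

The $H_j$ are conditionally independent. Also $e^{z_j}\le N^{-2\epsilon}$, and $\sum_je^{z_j}\le L^2\sum_jf_j\le2L^2$. So $\sum_jH_j$ has mean at least $1+c/L$ and variance at most $KL^3N^{-\epsilon}$. By Chebyshev's inequality, it is below $1$ with probability at most $KL^5N^{-\epsilon}$. This proves the claim.

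*Recovery after a failure.* If the candidates support $h$, the best of them has score at least $h-L$. Its expansion has more than $B$ bottom nodes, and rewards are bounded. So, whatever the outcomes, all $B$ new candidates have score at least $h-K_1L$, for a fixed constant $K_1$. Since $f(0)\ge1/B$, they support $h-K_1L$. The same conclusions hold for the first round with $h=0$.

Start with $h=-K_1L$ after the first round. In each later round, keep $h$ if the new candidates support it, and otherwise lower it by $K_1L$. The candidates then always support the current $h$.

Let $F$ be the number of times $h$ is lowered. There are at most $d$ rounds, so the claim gives $\mathbb EF\le KdL^5N^{-\epsilon}$. By Markov's inequality, $F\le dN^{-\epsilon/2}$ is very likely. On this event every final candidate has score at least
$$-K_1L(F+2)\ge-\eta D,$$
because $D/L\to\infty$. ∎

### 7. Proofs of Theorems 2, 3 and 4

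*Proof of Theorem 3.* Let $u$ be the deepest final candidate selected by the policy, and let $\zeta>0$ be small. Apply Proposition 2 with $\mu=\lambda(m)$ and with $m-\zeta^2$ in place of $m$. Apply Proposition 1 with $U=(m\pm\zeta)/y$. It is very likely that
$$\Delta+(m-\zeta^2)\hat\rho\le\lambda(m)\ell+\zeta^2,\qquad\Delta+(m\pm\zeta)\hat\rho\ge\lambda(m\pm\zeta)\ell-\zeta^2 .$$
Subtracting gives
$$\frac{(\lambda(m+\zeta)-\lambda(m))\ell-2\zeta^2}{\zeta+\zeta^2}\le\hat\rho\le\frac{(\lambda(m)-\lambda(m-\zeta))\ell+2\zeta^2}{\zeta-\zeta^2}.$$
Given $\eta>0$, take $\zeta$ small enough and substitute back. Since $0\le\ell\le1$, it is very likely that
$$|\hat\rho-\lambda'(m)\ell|\le\eta,\qquad\big|\Delta-(\lambda(m)-m\lambda'(m))\ell\big|\le\eta .$$

The number of rounds used is $\hat\rho\,d/\log_bN$. For $\eta<\rho-\lambda'(m)$ and large $N$, this is less than $r$. The policy has therefore stopped because $|u|>d-k_1$, and so $\ell=1-o(1)$. Extending $u$ to a leaf changes $\Delta$ by $O(L/D)=o(1)$. Taking expectations, letting $\eta\downarrow0$ and using (3) completes the proof. ∎

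*Proof of Theorem 2.* When the output is a leaf, $\ell=1$ and the regret is $(\kappa d/L^2)\,\mathbb E\Delta$. For $\rho\ge\rho_c$, Proposition 1 with $U=0$ gives $\mathbb E\Delta\ge\pi^2-o(1)$. For $1<\rho<\rho_c$, the choice $U=m_\rho/y$ gives
$$\mathbb E\Delta\ge\lambda(m_\rho)-m_\rho\,\rho-o(1)=\mathcal E(\rho)-o(1).$$
Both bounds are uniform over policies.

Conversely, Theorem 3 applies to every $m>m_\rho$. By (3), $\mathcal E(\lambda'(m))\to\mathcal E(\rho)$ as $m\downarrow m_\rho$. The stated properties of $\mathcal E$ were proved in Lemma 1. ∎

*Proof of Theorem 4(a).* Write $m=m_\rho$, so that $\int\psi_m^2/y=\rho$. For each $\eta>0$, Proposition 1 shows that $\Delta\ge\mathcal E(\rho)-\eta$ is very likely. Since $\mathbb E\Delta\to\mathcal E(\rho)$, it follows that $\Delta\to\mathcal E(\rho)=\lambda(m)-m\rho$ in probability.

Let $g$ be smooth with compact support in $[0,\infty)$. Choose $A>0$ so that $A/y+g$ is nonincreasing on $(0,2]$. For fixed $\zeta>0$, apply Proposition 1 to $U=m/y+\zeta(A/y+g)$. Using $\hat\rho\le\rho+o(1)$, we get
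$$\zeta\int g\,d\nu\ge\lambda[U]-\lambda(m)-\zeta A\rho-o_{\mathbb P}(1).$$
By Lemma 1(a), the deterministic part of the right side is $\zeta\int g\psi_m^2+o(\zeta)$. Dividing by $\zeta$ and letting $\zeta\downarrow0$ gives $\int g\,d\nu\ge\int g\psi_m^2-o_{\mathbb P}(1)$. The same holds for $-g$. Since $\nu$ and $\psi_m^2\,dy$ are probability measures, weak convergence in probability follows. ∎

*Proof of Theorem 4(b).* Fix $0<\alpha<1/\rho$. Choose a smooth nonincreasing $g\le1$ that is positive on $[0,\alpha)$, zero on $[\alpha,2]$, and equal to $-1/(1-\alpha\rho)$ on $[3,\infty)$. We claim that $\int g\,d\nu\le o(1)$.

If the common segment length is at least $\alpha\log_bN$, only a short last segment can contribute positively, and its mass is $o(1)$. Otherwise, the segments before the last have total mass at most $\alpha\rho+o(1)$. The last segment then has mass at least $1-\alpha\rho-o(1)$ and length greater than $3\log_bN$. In this case $\int g\,d\nu\le\alpha\rho-1+o(1)$, which proves the claim.

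Proposition 1 now gives $\mathbb E\Delta\ge\lambda[Ag]-o(1)$ for every $A>0$. Testing with a sine arch on $[\alpha,1]$ shows that $\lambda[Ag]\le\pi^2/(1-\alpha)^2$. By compactness, the minimizers have a weak limit point as $A\to\infty$, and this limit vanishes on $[0,\alpha]$. Hence $\lambda[Ag]\to\pi^2/(1-\alpha)^2$. Letting $\alpha\uparrow1/\rho$ proves the bound.

Finally, the normalized sine arch on $[1/\rho,1]$ satisfies the constraint in (2) strictly. The arch on a slightly longer interval is therefore feasible, and $\mathcal E(\rho)<\pi^2/(1-1/\rho)^2$. ∎
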